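\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lham}{\mathcal{L}_{\rm ham}}
\newcommand{\LFD}{\mathcal{L}_{\rm FD}}
\newcommand{\Lovd}{\mathcal{L}_{\rm ovd}}
\newcommand{\Hz}{\nabla^2_{\circ}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Langevin dynamics with a logarithmic kinetic energy:\\ ballistic convergence beyond log-concavity}
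\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a suitable kinetic energy extends the square-root acceleration of Langevin dynamics from log-concave measures to a large class of heavy-tailed ones. We consider the kinetic energy $d\log|p|$ in dimension $d\geq 2$, with an energy-conserving noise. The target is any smooth density proportional to $\Phi^{-(d+k)}$, where $k>0$ and $\Phi$ is convex with compact sublevel sets. The law of the process converges exponentially fast in $L^2$. For a suitable friction, the rate is at least the square root of a weighted Poincar\'e constant, up to a factor depending only on~$k$. When $4/k+8/d$ is bounded away from~1 from below, no dynamics with the same local speed is faster by more than a constant. For Student distributions and inverse-gamma funnels with a fixed number $m>2$ of degrees of freedom, the relaxation time is of order $\sqrt d$. At the same mean square velocity, canonical Langevin dynamics with any smooth convex kinetic energy and any constant friction needs a time at least of order~$d$ to decorrelate the potential energy. We prove similar bounds for Hybrid Monte Carlo. All results concern exact dynamics, without time discretization.
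\end{abstract}

%---------------------------------------------------------------
\section{Introduction}

Many quantities in statistical physics and Bayesian statistics are averages with respect to a probability measure $\nu(dq)=Z^{-1}\rme^{-V(q)}\,dq$ on a domain $\cD\subset\R^d$ of large dimension. They are commonly estimated along trajectories of the Langevin dynamics
\begin{equation}
\label{eq:canonical}
\left\{
\begin{aligned}
dq_t&=\nabla U(p_t)\,dt,\\
dp_t&=-\nabla V(q_t)\,dt-\gamma\nabla U(p_t)\,dt+\sqrt{2\gamma}\,dW_t,
\end{aligned}
\right.
\end{equation}
where $\gamma>0$ is the friction and the temperature is set to~1. The invariant measure is $\nu\otimes\kappa$ with $\kappa(dp)\propto\rme^{-U(p)}\,dp$, so the kinetic energy $U$ can be chosen freely. Stoltz and Trstanova~\cite{ST} proposed to use this freedom to speed up sampling, and observed gains of up to a factor~3 on a two-dimensional example. They proved exponential convergence for general~$U$, but left open how the rate depends on~$U$, and hence which kinetic energy one should use. See also~\cite{LFR,BS}.

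For convex $V$ there is little to gain in the $L^2$ convergence rate. If the overdamped dynamics has spectral gap~$\lambda$, the quadratic kinetic energy already gives the \emph{ballistic} rate $\sqrt\lambda$~\cite{CLW}, which cannot be improved at a given velocity covariance~\cite{EL1}. An entropic version is proved in~\cite{Lu}. Two obstacles appear for measures such as Student distributions or the funnels of hierarchical models:
\begin{enumerate}[(a)]
\item the tails are polynomial, so that~\eqref{eq:canonical} does not converge exponentially fast (see~\cite{BSWW} for subexponential rates);
\item the potential energy fluctuates by an amount of order~$d$, whereas a convex kinetic energy fluctuates by at most~$\sqrt d$. The Hamiltonian flow therefore cannot carry the system across the bulk of~$\nu$. This difficulty is well known in practice~\cite{Bet}.
\end{enumerate}

We prove that one kinetic energy, which does not depend on the target, removes both obstacles. Let
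\begin{equation}
\label{eq:Ulog}
U_{\log}(p)=\frac d2\log\frac{|p|^2}{d},
\end{equation}
and let the noise act only on the direction of the momentum:
\begin{equation}
\label{eq:log}
\left\{
\begin{aligned}
dq_t&=\nabla U_{\log}(p_t)\,dt,\\
dp_t&=-\nabla V(q_t)\,dt-\gamma p_t\,dt+\sqrt{\frac{2\gamma}{d-1}}\,|p_t|\left(\Id-\frac{p_t\otimes p_t}{|p_t|^2}\right)dW_t.
\end{aligned}
\right.
\end{equation}
The energy $V+U_{\log}$ is conserved, and on each energy level there is an invariant measure with position marginal~$\nu$. The speed $|\dot q|$ is proportional to $\rme^{V(q)/d}$. We assume that $V$ is smooth and confining, and that $\rme^{V/(d+k)}$ is convex for some $k>0$. These are convex measures in the sense of Borell~\cite{Bor}. The convexity condition holds for log-concave measures, and also for Cauchy and Student distributions and inverse-gamma funnels. Our results are the following.
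\begin{enumerate}[(i)]
\item The dynamics~\eqref{eq:log} converges exponentially fast in $L^2$ for every such target. For a suitable friction, the relaxation time is at most $63(1+1/k)^{3/2}\lambda^{-1/2}$, where $\lambda>0$ is a weighted Poincar\'e constant (Theorem~\ref{thm:main}). The dimension enters only through~$\lambda$, and no upper bound on the derivatives of $V$ is needed.
\item If $\delta=1-4/k-8/d>0$, this relaxation time is optimal, up to a factor depending only on~$\delta$, among all Markov dynamics with the same local speed (Theorem~\ref{thm:optimal}).
\item For Student distributions and funnels with a fixed number $m>2$ of degrees of freedom, the relaxation time is of order $\sqrt d$ when the mean square velocity is~$d$. Under the same normalization, \eqref{eq:canonical} needs a time at least of order~$d$ to decorrelate~$V$, for every smooth convex~$U$ and every~$\gamma$. For Hybrid Monte Carlo with the exact flow, the spectral gap is of order~1 for $U_{\log}$, and at most of order $1/d$ for smooth, even, convex~$U$ (Theorem~\ref{thm:examples}).
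\end{enumerate}

The mechanism is as follows. Hypocoercive estimates require a bound on the time derivative of $p\cdot\nabla u(q)$, where $u$ solves a Poisson equation. For the quadratic kinetic energy, this involves the full Hessian of~$u$, which Bochner's formula controls when $V$ is convex. The logarithmic kinetic energy satisfies $p\cdot\nabla U_{\log}(p)=d$ pointwise, and not only on average. As a result only the \emph{traceless} part of the Hessian has to be controlled. The trace part of Bochner's formula is then available to compensate the negative curvature of~$V$, and it suffices when $\rme^{V/(d+k)}$ is convex.

The kinetic energy~\eqref{eq:Ulog} is not new. It was proposed for sampling by Ver Steeg and Galstyan~\cite{VG}, and energy-conserving randomizations were added in~\cite{RDSS,RS}. The algorithms in these works reparametrize time so that the speed is constant. We keep the Hamiltonian time, which is what gives exponential convergence for heavy tails. The geometric ergodicity result of~\cite{RS} has no explicit rate and assumes convexity and a bounded force. Heavy tails have also been treated with position-dependent speeds or diffusion coefficients, see~\cite{VR,FNZ,MX} and the references in~\cite{MX}, and with changes of variables~\cite{BM,MFY}. Some of these works deduce explicit exponential rates from weighted Poincar\'e inequalities. We are not aware of an earlier square-root bound with dimension-free constants for this whole class of measures.

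Our proof borrows three tools. Bochner's formula was applied to convex measures in~\cite{Ngu,KM} to prove variance inequalities. Direct resolvent estimates for kinetic generators were developed in~\cite{BFLS,EL2}. As in~\cite{EL2}, we convert them into decay estimates with Wei's theorem~\cite{Wei}.

Two limitations should be kept in mind. We compare physical times and do not analyze numerical schemes, so we make no claim about numbers of force evaluations. Moreover, \eqref{eq:log} differs from~\eqref{eq:canonical} in its noise as well as in its kinetic energy, and the lower bounds in~(iii) do not cover other thermostats or position-dependent masses.

\medskip

Section~\ref{sec:cv} contains the convergence result, its consequence for the asymptotic variance, and the optimality statement. Section~\ref{sec:hmc} deals with Hybrid Monte Carlo, and Section~\ref{sec:appli} with the comparison to convex kinetic energies. The technical estimates are proved in Appendix~\ref{sec:tech}.

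%---------------------------------------------------------------
\section{Convergence of the logarithmic Langevin dynamics}
\label{sec:cv}

The following conditions are in force throughout.

\begin{assumption}
\label{ass:V}
The dimension satisfies $d\geq2$, the set $\cD\subset\R^d$ is open and convex, and $V\in C^\infty(\cD)$ has compact sublevel sets $\{V\leq R\}$. There is $k>0$ such that
\begin{equation}
\label{eq:curv}
\cR_k:=\nabla^2V+\frac{1}{d+k}\nabla V\otimes\nabla V\geq0 .
\end{equation}
\end{assumption}

Condition~\eqref{eq:curv} says that $\Phi=\rme^{V/(d+k)}$ is convex. It follows that $\Phi(q)\geq c(1+|q|)$ for some $c>0$, so that $\rme^{-V}$ is integrable. For $R>\min V$, the set $\cD_R=\{V<R\}$ is a smooth bounded convex domain.

We fix an energy level $E\in\R$ and introduce the local speed
\[
s(q)=\rme^{(V(q)-E)/d},
\]
which is bounded below by a positive constant. By It\^o's formula, \eqref{eq:log} leaves the set $\{V+U_{\log}=E\}$ invariant. On this set,
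\[
p=\frac{v}{s(q)},\qquad \nabla U_{\log}(p)=s(q)\,v,\qquad v\in\mathbb S=\{v\in\R^d,\ |v|^2=d\}.
\]
In the variables $(q,v)\in\cD\times\mathbb S$, the generator is
\begin{equation}
\label{eq:generator}
\cL=\Lham+\gamma\LFD,\qquad \Lham=s\left(v\cdot\nabla_q-\nabla V\cdot\nabla_v\right),\qquad \LFD=\frac{d}{d-1}\Delta_v,
\end{equation}
where $\nabla_v$ and $\Delta_v$ are the gradient and the Laplacian of the sphere~$\mathbb S$. The operator $\LFD$ has spectral gap~1, and $\LFD v=-v$.

Let $\mu$ be the product of $\nu$ and the uniform probability measure on~$\mathbb S$. The two parts of the vector field $\Lham$ have $\mu$-divergences $\mp(1-1/d)\,s\,v\cdot\nabla V$, which cancel. Lemma~\ref{lem:process} shows that the process is defined for all times from $\mu$-almost every initial condition, and that $\mu$ is invariant.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu)$, and $L^2_0$ for spaces of functions with mean zero. We view $L^2(\nu)$ as a subspace of $L^2(\mu)$, and denote by $\Pi$ the orthogonal projection onto it, that is, the average over~$v$. The relaxation time of a stationary Markov process with semigroup $P_t$ is
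\[
\trel=\inf\left\{t\geq0,\ \|P_t\|_{L^2_0\to L^2_0}\leq\tfrac12\right\}.
\]

\subsection{Convergence of the law}

For $j\in[0,4]$, let $\lambda_j$ be the largest constant such that, for all bounded $u\in C^\infty(\cD)$,
\begin{equation}
\label{eq:Poincare}
\lambda_j\inf_{c\in\R}\int_\cD(u-c)^2\,s^{-j}\,d\nu\leq\int_\cD s^2|\nabla u|^2\,s^{-j}\,d\nu .
\end{equation}
Thus $\lambda_0$ is the spectral gap of the overdamped dynamics with diffusion coefficient~$s^2$ and invariant measure~$\nu$. The constant $\lambda_j$ is the same quantity at inverse temperature $1+j/d$. Weighted inequalities of this type go back to~\cite{BL}, and all the $\lambda_j$ are positive under Assumption~\ref{ass:V} (Lemma~\ref{lem:positive}).

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:V} holds, and set $K=1+1/k$. Let $\lambda$ be either $\lambda_4$, or any positive number such that
\begin{equation}
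\label{eq:strong}
\cR_k\geq\lambda\,s^{-2}\,\Id\quad\text{on }\cD.
\end{equation}
Then, for all $\gamma>0$, $t\geq0$ and $f\in L^2(\mu)$ with $\int f\,d\mu=1$,
\begin{equation}
\label{eq:decay}
\left\|\rme^{t\cL^*}f-\mathbf 1\right\|\leq\rme^{\pi/2}\,\rme^{-t/\tau_\gamma}\,\|f-\mathbf 1\|,
\qquad
\tau_\gamma=\frac{4K}{\gamma}+\frac{48K^2\gamma}{\lambda}.
\end{equation}
In particular, $\trel\leq 63\,K^{3/2}\lambda^{-1/2}$ for $\gamma=\sqrt{\lambda/(12K)}$.
\end{theorem}

For $k\geq1$, which includes the Cauchy distribution, one has $K\leq 2$ and the constants are universal. Changing $E$ multiplies $s$ and $\sqrt\lambda$ by the same factor, and amounts to changing the unit of time.

The proof uses test functions that are linear in the momentum. For $u\in C^\infty(\cD)$, let
\[
\psi_u=p\cdot\nabla u=\frac{v\cdot\nabla u}{s},\qquad
\Lovd u=\Delta u-\nabla V\cdot\nabla u,\qquad
\Hz u=\nabla^2u-\frac{\Delta u}{d}\,\Id .
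\]
Along the Hamiltonian flow, $\dot q=sv$ and $\dot p=-\nabla V$. Since $|v|^2=d$, we get
\begin{equation}
\label{eq:key}
\Lham\psi_u=v^T(\nabla^2u)\,v-\nabla V\cdot\nabla u=\Lovd u+r_u,\qquad r_u=v^T(\Hz u)\,v .
\end{equation}
The function $\psi_u$ is odd in~$v$, the function $r_u$ is even, and $\Pi\psi_u=\Pi r_u=0$. The second and fourth moments of the uniform measure on $\mathbb S$ give
\begin{equation}
\label{eq:moments}
\|\psi_u\|=\left\|s^{-1}\nabla u\right\|,\qquad \|r_u\|^2=\frac{2d}{d+2}\left\|\Hz u\right\|^2,
\end{equation}
where matrices carry the Frobenius norm. The main estimate, proved in Appendix~\ref{sec:tech}, is the following.

\begin{proposition}
\label{prop:test}
Let $K$ and $\lambda$ be as in Theorem~\ref{thm:main}, and set $\ell=4K/\sqrt\lambda$. For every real or complex $g\in L^2_0(\nu)$, there are functions $u_n\in C^\infty(\cD)$ such that $-\Lovd u_n\to g$ in $L^2(\nu)$ and
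\[
\limsup_{n\to\infty}\left\|\Hz u_n\right\|^2\leq K\|g\|^2,\qquad
\limsup_{n\to\infty}\left\|s^{-1}\nabla u_n\right\|\leq\ell\,\|g\| .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following result~\cite[Theorem~1.3]{Wei}. If $A$ generates a contraction semigroup on a complex Hilbert space, and $\|f\|\leq\tau\|(A-\rmi\omega)f\|$ for all $\omega\in\R$ and all $f$ in the domain of~$A$, then $\|\rme^{tA}\|\leq\rme^{\pi/2-t/\tau}$. A semigroup and its adjoint have the same norm, so it is enough to prove
\begin{equation}
\label{eq:resolvent}
\|f\|\leq\tau_\gamma\|h\|,\qquad h=(\cL-\rmi\omega)f,
\end{equation}
for $\omega\in\R$ and $f\in L^2_0(\mu)$ in the domain of~$\cL$. Write $g=\Pi f$ and $f^\perp=f-g$. Lemma~\ref{lem:process}(iii) gives
\begin{equation}
\label{eq:dissip}
\gamma\|f^\perp\|^2\leq-\mathrm{Re}\,\langle h,f\rangle\leq\|h\|\,\|f\| .
\end{equation}

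\emph{High frequencies: $|\omega|\geq\gamma$.} We use the momentum reversal $Jf(q,v)=f(q,-v)$, a symmetry which is classical in the spectral theory of kinetic operators~\cite{HHS}. Since $\cL^*=J\cL J$, the number $\langle\cL f,Jf\rangle$ is real, and so is $\langle f,Jf\rangle$. Taking the imaginary part of $\langle h,Jf\rangle$, we obtain $|\omega|\,|\langle f,Jf\rangle|\leq\|h\|\,\|f\|$. Moreover $\langle f,Jf\rangle\geq\|f\|^2-2\|f^\perp\|^2$, because $Jg=g$. Together with~\eqref{eq:dissip}, this yields $\|f\|\leq3\|h\|/\gamma\leq\tau_\gamma\|h\|$.

\emph{Low frequencies: $|\omega|\leq\gamma$.} Let $u_n$ be given by Proposition~\ref{prop:test}. By~\eqref{eq:key}, \eqref{eq:moments} and Lemma~\ref{lem:process}, for $n$ large the function $\psi_{u_n}=-J\psi_{u_n}$ belongs to the domain of~$\cL^*$, and
\[
\cL^*\psi_{u_n}=-\Lovd u_n-r_{u_n}-\gamma\psi_{u_n}.
\]
With a scalar product linear in its first argument, it follows that
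\[
\langle g,-\Lovd u_n\rangle=\langle h,\psi_{u_n}\rangle+\left\langle f^\perp,\,r_{u_n}+(\gamma-\rmi\omega)\psi_{u_n}\right\rangle .
\]
The functions $r_{u_n}$ and $\psi_{u_n}$ are orthogonal. Letting $n\to\infty$, we find
\[
\|g\|^2\leq\ell\,\|h\|\,\|g\|+B\,\|f^\perp\|\,\|g\|,\qquad B^2=2K+2\gamma^2\ell^2 .
\]
Young's inequality gives $\|g\|^2\leq2\ell\|h\|\,\|f\|+B^2\|f^\perp\|^2$. We add $\|f^\perp\|^2$, and use~\eqref{eq:dissip} and $2\ell\leq\gamma^{-1}+\gamma\ell^2$:
\[
\|f\|\leq\left(2\ell+\frac{1+B^2}{\gamma}\right)\|h\|\leq\left(\frac{2+2K}{\gamma}+3\gamma\ell^2\right)\|h\|\leq\tau_\gamma\|h\| .
\]
This proves~\eqref{eq:resolvent}. Finally, $\trel\leq(\pi/2+\log2)\,\tau_\gamma$, and $\tau_\gamma=16\sqrt3\,K^{3/2}\lambda^{-1/2}$ for the stated friction.
\end{proof}

\subsection{Asymptotic variance of time averages}

Taking $\omega=0$ in~\eqref{eq:resolvent} bounds the statistical error for every square integrable observable, even when $\nu$ has polynomial tails.

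\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $\varphi\in L^2_0(\mu)$ and start the process from~$\mu$. Then $t^{-1/2}\int_0^t\varphi(q_r,v_r)\,dr$ converges in law to a centered Gaussian variable with variance
\[
\sigma^2_\varphi=2\left\langle-\cL^{-1}\varphi,\varphi\right\rangle\leq2\tau_\gamma\|\varphi\|^2 .
\]
\end{corollary}

Indeed, \eqref{eq:decay} shows that the stationary process is ergodic and that $\cL$ is invertible on~$L^2_0(\mu)$. The central limit theorem of~\cite{Bha} applies to every function in the range of the generator of such a process.

\subsection{Optimality of the rate}

Any dynamics can be accelerated by increasing its velocity, so rates should be compared at a given speed. We call a stationary Markov process $(q_t,y_t)$ \emph{admissible} if $q_t$ has law~$\nu$, its position paths are absolutely continuous, and
\[
\E\left[\dot q_t\otimes\dot q_t\,\middle|\,q_t\right]\leq s(q_t)^2\,\Id .
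\]
The auxiliary variable $y_t$ is arbitrary. The process~\eqref{eq:log} is admissible, with equality.

\begin{theorem}
\label{thm:optimal}
Suppose that Assumption~\ref{ass:V} holds. Every admissible process satisfies $\trel\geq\lambda_0^{-1/2}$. If moreover $\delta=1-4/k-8/d>0$, the dynamics~\eqref{eq:log} with $\gamma=\sqrt{\lambda_4/(12K)}$ satisfies
\[
\lambda_0^{-1/2}\leq\trel\leq90\,\rme^{5/(2\delta)}\,\lambda_0^{-1/2}.
\]
\end{theorem}

\begin{proof}
The lower bound is a version of the one for lifts in~\cite{EL1}. Let $u\in L^2_0(\nu)$ be smooth and bounded. By stationarity and the Cauchy--Schwarz inequality,
\[
2\|u\|^2-2\,\E\left[u(q_0)u(q_t)\right]=\E\left[\left(\int_0^t\nabla u(q_r)\cdot\dot q_r\,dr\right)^2\right]\leq t^2\|s\nabla u\|^2 .
\]
Optimizing over $u$ gives $\|P_t\|_{L^2_0\to L^2_0}\geq1-\lambda_0t^2/2$, whence $\trel\geq\lambda_0^{-1/2}$. The upper bound follows from Theorem~\ref{thm:main}, from $K\leq5/4$, and from the inequality $\lambda_4\geq\rme^{-5/\delta}\lambda_0$ of Lemma~\ref{lem:compare}.
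\end{proof}

We do not know whether the bound of Theorem~\ref{thm:main} is sharp for every target when $\delta\leq0$.

%---------------------------------------------------------------
\section{Hybrid Monte Carlo with the logarithmic kinetic energy}
\label{sec:hmc}

The same test functions apply when the direction of the momentum is resampled at random times. Given $T>0$ and a position $q^n$, draw $v$ uniformly on~$\mathbb S$. Follow the Hamiltonian flow of $V+U_{\log}$ from $(q^n,v/s(q^n))$ during an independent exponential time with mean~$T$, and let $q^{n+1}$ be the final position. We denote by $P^{\rm HMC}_T$ the transition operator of this chain.

\begin{proposition}
\label{prop:hmc}
Under the assumptions of Theorem~\ref{thm:main}, the operator $P^{\rm HMC}_T$ is self-adjoint and nonnegative on~$L^2(\nu)$. Its spectral gap is at least
\[
\left(1+2K+\frac{16K^2}{\lambda T^2}\right)^{-1}.
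\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:process} with $\gamma=0$, the flow acts on $L^2(\mu)$ as a unitary group, whose generator $\Lham$ is skew-adjoint. For real $g\in L^2_0(\nu)$, we have $P^{\rm HMC}_Tg=\Pi f$ with $f=(1-T\Lham)^{-1}g$. Self-adjointness follows from $\Lham^*=J\Lham J$ and $J\Pi=\Pi J=\Pi$. Since $g=f-T\Lham f$,
\[
\left\langle g,P^{\rm HMC}_Tg\right\rangle=\|f\|^2\geq0,\qquad \left\langle g,\left(1-P^{\rm HMC}_T\right)g\right\rangle=\|T\Lham f\|^2 .
\]
For the functions $u_n$ of Proposition~\ref{prop:test},
\[
\langle g,-\Lovd u_n\rangle=-\langle g,\Lham\psi_{u_n}\rangle=\left\langle T\Lham f,\ T^{-1}\psi_{u_n}+\Lovd u_n+r_{u_n}\right\rangle .
\]
The three functions in the last sum are orthogonal. In the limit $n\to\infty$ we obtain
$\|g\|^2\leq\|T\Lham f\|\,(\ell^2/T^2+1+2K)^{1/2}\,\|g\|$, which is the claimed bound.
\end{proof}

%---------------------------------------------------------------
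\section{Applications}
\label{sec:appli}

We first quantify the two obstacles described in the introduction, and then compare the kinetic energies on two standard test distributions.

\subsection{An obstruction for convex kinetic energies}

We use the following variance bound~\cite{Ngu,FMW}: if $U$ is convex on $\R^d$ and $\kappa\propto\rme^{-U}$ is a probability measure, then
\begin{equation}
\label{eq:varentropy}
\Var_\kappa(U)\leq d .
\end{equation}

\begin{proposition}
\label{prop:nogo}
Suppose that Assumption~\ref{ass:V} holds and that $G=\int|\nabla V|^2\,d\nu$ is finite. Let $U$ be smooth and convex, with $\rme^{-U}$ integrable.
\begin{enumerate}[(i)]
\item Assume that $\int|\nabla U|^2\,d\kappa\leq d$, and consider the stationary solution of~\eqref{eq:canonical} for any $\gamma>0$. If $\nu$ does not satisfy an unweighted Poincar\'e inequality, then $\trel=+\infty$. If $\Var_\nu(V)\geq16d$, the correlation of $V(q_0)$ and $V(q_t)$ is at least $1/2$ for all
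\[
t\leq\frac{\Var_\nu(V)}{8\sqrt{dG}} .
\]
\item Assume that $U$ is even. Consider Hybrid Monte Carlo with momenta drawn from~$\kappa$, the exact flow of $V+U$, and an integration time independent of the state. Its spectral gap is at most $2d/\Var_\nu(V)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $H=V+U$. The generator is $\mathcal A+\gamma\mathcal S$, with $\mathcal A=\nabla U\cdot\nabla_q-\nabla V\cdot\nabla_p$ and $\mathcal S=\Delta_p-\nabla U\cdot\nabla_p$. Since $\Delta U\geq0$ and $\int\Delta U\,d\kappa=\int|\nabla U|^2\,d\kappa$, the functions $\mathcal SH$ and $|\nabla_pH|^2$ are integrable. We can therefore repeat the argument of Lemma~\ref{lem:process}(i), with $H$ in place of $V$ and a torus in both variables. It shows that the stationary process does not explode, and that its time reversal has generator $-\mathcal A+\gamma\mathcal S$.

We now use a forward-backward martingale decomposition, as in~\cite{LZ}. For a smooth function $F$ with $\nabla_pF$ square integrable, write $F_t=F(q_t,p_t)$. It\^o's formula in both time directions gives
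\[
F_t-F_0=\int_0^t(\mathcal AF+\gamma\mathcal SF)_r\,dr+M,\qquad
F_0-F_t=\int_0^t(-\mathcal AF+\gamma\mathcal SF)_r\,dr+\widehat M,
\]
where $\E M^2=\E\widehat M^2=2\gamma t\,\E|\nabla_pF|^2$. For $F=p\cdot\nabla u(q)$, we have $\mathcal SF=-\nabla U\cdot\nabla u$. Adding the two identities gives $2\gamma(u_t-u_0)=M+\widehat M$, so that
\begin{equation}
\label{eq:diffusive}
\E\left[(u_t-u_0)^2\right]\leq\frac{2t}{\gamma}\int|\nabla u|^2\,d\nu .
\end{equation}
If $t>\trel$, the left-hand side is at least $\Var_\nu(u)$, and $\nu$ satisfies a Poincar\'e inequality.

For $F=H$, we have $\mathcal AH=0$, and subtracting the two identities gives $\E[(H_t-H_0)^2]\leq2\gamma td$. By~\eqref{eq:varentropy}, $\E[(U_t-U_0)^2]\leq4d$. Combining these bounds with~\eqref{eq:diffusive} for $u=V$,
\[
\E\left[(V_t-V_0)^2\right]^{1/2}\leq\min\left\{\sqrt{2tG/\gamma},\ 2\sqrt d+\sqrt{2\gamma td}\right\}\leq2\sqrt d+\sqrt{2t}\,(dG)^{1/4}.
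\]
For the stated times, the right-hand side is at most $\Var_\nu(V)^{1/2}$. This means that the correlation is at least~$1/2$.

(ii) In one stationary step $(q,p)\mapsto(q',p')$, energy conservation gives $V(q')-V(q)=U(p)-U(p')$, and both momenta have law~$\kappa$. The Dirichlet form of $V$ is therefore at most $2\Var_\kappa(U)\leq2d$.
\end{proof}

\subsection{Student distributions and funnels}

Fix $m>2$. We consider the following two targets.
\begin{enumerate}[(1)]
\item The Student distribution with $m$ degrees of freedom, for which $\cD=\R^d$ and
\[
V(q)=\frac{d+m}{2}\log\left(1+|q|^2\right).
\]
\item The funnel in which $\sigma^{-2}$ has law $\chi^2_m$ and, given~$\sigma$, the vector $x\in\R^{d-1}$ has law $\mathcal N(0,\sigma^2\Id)$. This is the example of~\cite{Neal} with the conjugate prior on the variance. We use the coordinates $q=(x,\sqrt d\,\sigma)\in\R^{d-1}\times(0,+\infty)$, in which both blocks have size of order~$\sqrt d$, and
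\[
V(q)=(d+m)\log\sigma+\frac{1+|x|^2}{2\sigma^2}.
\]
\end{enumerate}
For $d$ large, we choose $E$ such that $\int s^2\,d\nu=1$. The mean square velocity of~\eqref{eq:log} is then~$d$, as for the kinetic energy $|p|^2/2$.

\begin{theorem}
\label{thm:examples}
For each $m>2$, there are $c,C,d_0>0$ such that the following holds for both targets and all $d\geq d_0$.
\begin{enumerate}[(i)]
\item The dynamics~\eqref{eq:log} with $\gamma=d^{-1/2}$ satisfies $c\sqrt d\leq\trel\leq C\sqrt d$. The spectral gap of $P_T^{\rm HMC}$ with $T=\sqrt d$ is at least~$c$.
\item For every $U$ and $\gamma$ as in Proposition~\ref{prop:nogo}(i), the dynamics~\eqref{eq:canonical} has $\trel=+\infty$, and the stationary correlation of $V(q_0)$ and $V(q_t)$ is at least $1/2$ for $t\leq cd$. Every chain as in Proposition~\ref{prop:nogo}(ii) has spectral gap at most $C/d$.
\end{enumerate}
\end{theorem}

\begin{proof}
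All constants depend only on~$m$. Both potentials are smooth with compact sublevel sets. We show that
\begin{equation}
\label{eq:tocheck}
\cR_1\geq\frac{c}{d}\,s^{-2}\,\Id,\qquad \lambda_0\leq\frac Cd,\qquad \Var_\nu(V)\geq cd^2,\qquad G\leq Cd .
\end{equation}
Statement~(i) then follows from Theorems~\ref{thm:main} and~\ref{thm:optimal} and Proposition~\ref{prop:hmc}, with $k=1$. Statement~(ii) follows from Proposition~\ref{prop:nogo}, since a Poincar\'e inequality would imply exponential tails.

\emph{Student distribution.} Let $r=|q|$. The tangential and radial eigenvalues of $\cR_1$ are
\[
\frac{d+m}{1+r^2}\qquad\text{and}\qquad\frac{d+m}{(1+r^2)^2}\left(1+\frac{m-1}{d+1}\,r^2\right),
\]
and both are at least $(1+r^2)^{-1}$. Under~$\nu$, the variable $r^2$ is the ratio of independent $\chi^2_d$ and $\chi^2_m$ variables. Hence $s^2=c_d(1+r^2)^{1+m/d}$ with $c_d\sim(m-2)/d$, and $\cR_1\geq c_d\,s^{-2}\Id$.

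The variable $r^2/d$ converges in law to $1/\chi^2_m$. The variances of $V/d$ and of $u=\arctan(r^2/d)$ are therefore bounded below. Since $|\nabla u|^2\leq C/d$ and $\int s^2\,d\nu=1$, we get $\lambda_0\leq C/d$. Finally,
$G\leq(d+m)^2\int(1+r^2)^{-1}\,d\nu=m(d+m)$.

\emph{Funnel.} Let $z=(x,1)/\sigma\in\R^d$, so that $V=(d+m)\log\sigma+|z|^2/2$. We denote by dots the derivatives along a straight line in~$\cD$, and set $\alpha=\dot\sigma/\sigma$. Since $\sigma$ and $\sigma z$ are affine along the line, $\ddot z=-2\alpha\dot z$. Therefore
\[
\dot V=(d+m)\alpha+z\cdot\dot z,\qquad \ddot V=|\dot z|^2+(d+m)\alpha^2-2\alpha\dot V,
\]
and
\[
\dot q^T\cR_1\dot q=|\dot z|^2+(m-1)\alpha^2+\frac{(\dot V-(d+1)\alpha)^2}{d+1}\geq|\dot z|^2+\alpha^2 .
\]
On the other hand,
\[
|\dot q|^2=\sigma^2\left(|\dot z+\alpha z|^2+d\alpha^2\right)\leq\sigma^2\left(1+d+|z|^2\right)\left(|\dot z|^2+\alpha^2\right).
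\]
Put $y=|z|^2/d$. Since $\sigma^{-1}\leq|z|$,
\[
\sigma^2\left(1+d+|z|^2\right)\rme^{-2V/d}\leq d\,(2+y)\,(yd)^{m/d}\,\rme^{-y}\leq Cd .
\]
Under~$\nu$, the variable $|z|^2$ is the sum of $\sigma^{-2}$ and an independent $\chi^2_{d-1}$ variable. Hence $\int\rme^{2V/d}\,d\nu\to\rme/(m-2)$, so that $s^2\geq c\,\rme^{2V/d}$. This proves the first bound in~\eqref{eq:tocheck}.

The test function $u=\arctan\sigma$ satisfies $|\nabla u|^2\leq1/d$, which gives $\lambda_0\leq C/d$. The variable $V/d$ converges in law to $\log\sigma+1/2$, which gives the lower bound on $\Var_\nu(V)$. Finally,
\[
G=\int\left(\frac{|x|^2}{\sigma^4}+\frac{(d+m-|z|^2)^2}{d\,\sigma^2}\right)d\nu=m(d-1)+\mathrm O(1).\qedhere
\]
\end{proof}

%---------------------------------------------------------------
\appendix
\section{Technical results used in Section~\ref{sec:cv}}
\label{sec:tech}

\subsection{Construction of the semigroup}

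Since $s$ grows superlinearly, some Hamiltonian trajectories may leave $\cD$ in finite time. The next lemma shows that this has probability zero at equilibrium.

\begin{lemma}
\label{lem:process}
Let $\gamma\geq0$, and let $X_t=(q_t,v_t)$ be the process with generator~\eqref{eq:generator}.
\begin{enumerate}[(i)]
\item The process does not explode from $\mu$-almost every initial condition, and $\mu$ is invariant. The generator of its semigroup on $L^2(\mu)$ satisfies $\cL^*=J\cL J$.
\item If $\psi$ is smooth and $\psi$, $|\nabla_v\psi|$ and $\cL\psi$ are in $L^2(\mu)$, then $\psi$ belongs to the domain of the generator, which acts on it by~\eqref{eq:generator}.
\item If $\gamma>0$, then $-\mathrm{Re}\,\langle\cL f,f\rangle\geq\gamma\|f-\Pi f\|^2$ for all $f$ in the domain.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\zeta_R$ be the exit time of $q_t$ from~$\cD_R$, and $\zeta=\lim_{R\to\infty}\zeta_R$. Embed a neighborhood of $\overline{\cD_R}$ in a flat torus, and extend $V$ from $\overline{\cD_R}$ to a smooth function on the torus. Then~\eqref{eq:generator} defines a process on a compact manifold. It preserves $\rme^{-V}dq\,dv$, and its time reversal has generator $J\cL J$. The event that the position stays in $\cD_R$ during $[0,t]$ is invariant under time reversal, and on this event the process agrees with the original one.

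Letting $R\to\infty$, we deduce that the adjoint of $P_tf(x)=\E_x[f(X_t)\mathbf 1_{t<\zeta}]$ with respect to $\mu$ is $JP_tJ$. In particular $\int P_tf\,d\mu\leq\int f\,d\mu$ for $f\geq0$. By the coarea formula,
\[
\E_\mu\int_0^{t\wedge\zeta}\left|\frac{d}{dr}V(q_r)\right|dr\leq t\int s|\nabla V|\,d\nu=Ct\int_{\min V}^{\infty}\rme^{-(d-1)R/d}\,|\partial\cD_R|\,dR .
\]
The convex set $\cD_R$ is contained in a ball of radius $C\rme^{R/(d+k)}$, so $|\partial\cD_R|\leq C\rme^{(d-1)R/(d+k)}$. The last integral is therefore finite. Hence $V(q_r)$ is almost surely bounded on $[0,t\wedge\zeta)$, which forces $\zeta>t$. The invariance of $\mu$ follows.

(ii) For the stationary process, the stochastic integral in It\^o's formula for $\psi(X_t)$ is a square integrable martingale. Hence $P_t\psi-\psi=\int_0^tP_r\cL\psi\,dr$ in $L^2(\mu)$.

(iii) By density, it suffices to consider $f=(1-\cL)^{-1}h$ with $h$ real, smooth and compactly supported. Then $f$ and $\cL f$ are bounded. By (i) and~(ii), $(1-\cL)f=h$ holds in the sense of distributions.

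The operator $\LFD$ is a multiple of the sum of squares of the fields $v_i\partial_{v_j}-v_j\partial_{v_i}$, which span the tangent space of~$\mathbb S$. The $q$-components of their brackets with $\Lham$ span $v^\perp$, and the $q$-component of $\Lham$ is~$sv$. By H\"ormander's theorem, $f$ is smooth. It\^o's formula then gives
\[
\E_\mu\left[\left(f(X_t)-f(X_0)-\int_0^t\cL f(X_r)\,dr\right)^2\right]=\frac{2\gamma td}{d-1}\|\nabla_vf\|^2\geq2\gamma t\,\|f-\Pi f\|^2 .
\]
As $t\to0$, the left-hand side equals $2\langle f-P_tf,f\rangle+\mathrm o(t)=-2t\langle\cL f,f\rangle+\mathrm o(t)$.
\end{proof}

\subsection{Elliptic estimates}

We first check that the constants in~\eqref{eq:Poincare} are positive. This is essentially known~\cite{BL}, and we include a short proof.

\begin{lemma}
\label{lem:positive}
For every $j\in[0,4]$, it holds $\lambda_j>0$.
\end{lemma}

\begin{proof}
The measure $s^{-j}\nu$ has density proportional to $\Phi^{-N}$, with $N=(d+k)(1+j/d)>d$. Let $q_*$ be a minimizer of $\Phi$, and $\xi=q-q_*$. By convexity, $\xi\cdot\nabla\Phi\geq\Phi-\Phi(q_*)$, and $\xi$ points outwards on~$\partial\cD_R$. Let $u$ be smooth and bounded. Integrating $\mathrm{div}(u^2\Phi^{-N}\xi)$ over $\cD_R$ and letting $R\to\infty$, we get
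\[
\int_\cD u^2\left(N-d-\frac{N\Phi(q_*)}{\Phi}\right)\Phi^{-N}\leq2\int_\cD|u|\,|\xi|\,|\nabla u|\,\Phi^{-N}.
\]
The bracket is at least $(N-d)/2$ outside some $\cD_{R_0}$, and $|\xi|\leq Cs$. Hence
\[
\int_\cD u^2\Phi^{-N}\leq C\int_{\cD_{R_0}}u^2\Phi^{-N}+C\int_\cD s^2|\nabla u|^2\Phi^{-N}.
\]
We conclude by subtracting from $u$ its average on $\cD_{R_0}$ and using the Poincar\'e inequality on this bounded convex domain.
\end{proof}

All integrations by parts below are performed on the domains~$\cD_R$. We use the weighted Reilly formula~\cite[Theorem~1.1]{KM} in the following form. If $\Psi$ and $u$ are smooth on $\overline{\cD_R}$, and the normal derivative of $u$ vanishes on the boundary, then
\begin{equation}
\label{eq:Reilly}
\int_{\cD_R}\left(\Delta u-\nabla\Psi\cdot\nabla u\right)^2\rme^{-\Psi}\geq\int_{\cD_R}\left(|\Hz u|^2+\frac{(\Delta u)^2}{d}+\nabla u^T(\nabla^2\Psi)\nabla u\right)\rme^{-\Psi}.
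\end{equation}
The difference between the two sides is a boundary term, which is nonnegative because $\cD_R$ is convex. The next lemma allows us to pass to the limit $R\to\infty$.

\begin{lemma}
\label{lem:Neumann}
Let $w_0,w_1$ be smooth positive functions on~$\cD$, with $w_0$ integrable, and set $Au=w_0^{-1}\mathrm{div}(w_1\nabla u)$. Let $g$ be real, smooth and bounded, with $\int gw_0=0$. For $\eps>0$, let $u_R\in C^\infty(\overline{\cD_R})$ solve $\eps u_R-Au_R=g$ with Neumann boundary conditions. Then
\begin{equation}
\label{eq:Neumann}
|u_R|\leq\frac{\|g\|_\infty}{\eps},\qquad\int_{\cD_R}(Au_R)^2w_0\leq\int_\cD g^2w_0,\qquad\int_{\cD_R}|\nabla u_R|^2w_1\leq\int_{\cD_R}gu_Rw_0 .
\end{equation}
Along a sequence $R\to\infty$, the functions $u_R$ converge in $C^\infty_{\rm loc}(\cD)$ to a bounded solution $u^\eps$ of $\eps u^\eps-Au^\eps=g$ with $\int u^\eps w_0=0$. Moreover, $\eps u^\eps\to0$ in $L^2(w_0)$ as $\eps\to0$.
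\end{lemma}

\begin{proof}
The first bound is the maximum principle. The other two follow by testing the equation against $-Au_R$ and~$u_R$. Interior elliptic estimates provide a convergent subsequence. Its limit has mean zero, because $\eps\int_{\cD_R}u_Rw_0=\int_{\cD_R}gw_0\to0$.

The functions $\eps u^\eps$ are uniformly bounded, and $\int|\nabla(\eps u^\eps)|^2w_1=\mathrm O(\eps)$ by~\eqref{eq:Neumann}. Any sequence $\eps\to0$ therefore has a subsequence along which they converge to a constant in $L^2_{\rm loc}$, and hence in $L^2(w_0)$. This constant has mean zero, so it vanishes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
By treating real and imaginary parts separately and using a diagonal argument, we may assume that $g$ is real, smooth and bounded. We apply Lemma~\ref{lem:Neumann} with $w_0=w_1=Z^{-1}\rme^{-V}$, so that $A=\Lovd$. Denote by $\|\cdot\|_R$ the norm of $L^2(\cD_R,\nu)$, and set
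\[
a=\Lovd u_R,\qquad b=\nabla\log s\cdot\nabla u_R=\frac{\nabla V\cdot\nabla u_R}{d},\qquad\theta=\frac1k+\frac1d .
\]
Since $\Delta u_R=a+d\,b$, we have the pointwise identity
\[
\frac{(\Delta u_R)^2}{d}-\frac{(\nabla V\cdot\nabla u_R)^2}{d+k}=\frac{a^2}{d}+2ab+\frac{b^2}{\theta}=\frac{(b+\theta a)^2}{\theta}-\frac{a^2}{k}.
\]
This is where the trace of the Hessian absorbs the negative curvature. Inserting the identity in~\eqref{eq:Reilly} with $\Psi=V$, we obtain
\begin{equation}
\label{eq:Bochner}
\left\|\Hz u_R\right\|_R^2+\frac1\theta\|b+\theta a\|_R^2+\int_{\cD_R}\nabla u_R^T\,\cR_k\nabla u_R\,d\nu\leq K\|a\|_R^2\leq K\|g\|^2 .
\end{equation}
The three terms on the left are nonnegative. By Fatou's lemma, the first one gives $\|\Hz u^\eps\|^2\leq K\|g\|^2$. Under~\eqref{eq:strong}, the third one gives $\|s^{-1}\nabla u^\eps\|^2\leq K\|g\|^2/\lambda\leq\ell^2\|g\|^2$.

When $\lambda=\lambda_4$, we use the second term. Since $\theta\leq K$ and $1+2\theta\leq2K$, it gives
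\[
\|2b-a\|_R\leq2\|b+\theta a\|_R+(1+2\theta)\|a\|_R\leq4K\|g\| .
\]
For any constant $c$, an integration by parts yields
\[
\left\|s^{-1}\nabla u_R\right\|_R^2=\int_{\cD_R}(u_R-c)\,s^{-2}\,(2b-a)\,d\nu\leq4K\|g\|\left\|(u_R-c)\,s^{-2}\right\|_R .
\]
We let $R\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. This shows in particular that $\|s^{-1}\nabla u^\eps\|$ is finite. Minimizing over $c$ and applying~\eqref{eq:Poincare} with $j=4$, we find
\[
\left\|s^{-1}\nabla u^\eps\right\|^2\leq\frac{4K}{\sqrt{\lambda_4}}\,\|g\|\left\|s^{-1}\nabla u^\eps\right\| .
\]
In both cases $\|s^{-1}\nabla u^\eps\|\leq\ell\|g\|$. Since $-\Lovd u^\eps=g-\eps u^\eps\to g$, we can take $u_n=u^{1/n}$.
\end{proof}

\subsection{Comparison of the Poincar\'e constants}

The factor $s^{-4}$ is not bounded below, so the usual perturbation argument does not compare $\lambda_4$ with~$\lambda_0$. We instead change the temperature in small steps.

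\begin{lemma}
\label{lem:compare}
If $\delta=1-4/k-8/d>0$, then $\lambda_4\geq\rme^{-5/\delta}\lambda_0$.
\end{lemma}

\begin{proof}
For $j\in[0,4]$, denote by $\|\cdot\|_{(j)}$ the norm of $L^2(s^{-j}\nu)$. For functions defined on~$\cD_R$, the integral is taken over~$\cD_R$. Let $A_j$ be the operator of Lemma~\ref{lem:Neumann} for $w_0=Z^{-1}s^{-j}\rme^{-V}$ and $w_1=s^2w_0$.

\emph{Step 1.} Let $\phi\in C^\infty(\overline{\cD_R})$ satisfy Neumann boundary conditions, and set $b=\nabla\log s\cdot\nabla\phi$. We claim that
\begin{equation}
\label{eq:drift}
\|s^2b\|_{(j)}\leq c_*\|A_j\phi\|_{(j)},\qquad c_*=\frac{5}{4\delta}.
\end{equation}
Put $n=d+j-4$, which is positive since $d>8$. Then $A_j\phi=s^2a$ with $a=\Delta\phi-(n+2)b$. We apply~\eqref{eq:Reilly} with $\Psi=nV/d$, so that $\rme^{-\Psi}$ is proportional to $s^4w_0$. By~\eqref{eq:curv},
\[
\int_{\cD_R}\left[(a+2b)^2-\frac{(a+(n+2)b)^2}{d}+\frac{nd}{d+k}\,b^2\right]s^4w_0\geq0 .
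\]
In the bracket, the coefficient of $a^2$ is less than~1, and that of $ab$ is $4-2(n+2)/d\in(0,5/2)$. The coefficient of $b^2$ is $-Q$, where
\[
Q=\frac{(n+2)^2}{d}-4-\frac{nd}{d+k}\geq\frac{(d-4)k}{d+k}-4=\frac{dk}{d+k}\,\delta\geq4\delta .
\]
Here we used $(n+2)^2/d\geq n+j\geq n\geq d-4$ and $1/k+1/d<1/4$. With $X=\|s^2b\|_{(j)}$ and $Y=\|s^2a\|_{(j)}$, we have shown that $4\delta X^2\leq Y^2+\frac52XY$. Since $\delta<1$, this implies~\eqref{eq:drift}.

\emph{Step 2.} Let $0<\eta<2/c_*$ with $j+\eta\leq4$. Let $u$ be smooth and bounded, with $\|s\nabla u\|_{(j+\eta)}$ finite. Set $g=(u-c)s^{-\eta/2}$, where $c$ is chosen so that $\int gw_0=0$. Then $g$ is smooth and bounded, and $\|g\|_{(j)}=\|u-c\|_{(j+\eta)}$.

Let $\phi_R\to\phi^\eps$ be the functions given by Lemma~\ref{lem:Neumann} for $A_j$ and~$g$. By~\eqref{eq:Poincare} and~\eqref{eq:Neumann}, $\lambda_j\|\phi^\eps\|_{(j)}^2\leq\int g\phi^\eps w_0$. Hence
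\[
\limsup_{R\to\infty}\|s\nabla\phi_R\|_{(j)}^2\leq\int_\cD g\phi^\eps w_0\leq\frac{\|g\|_{(j)}^2}{\lambda_j}.
\]
We test the equation for $\phi_R$ against~$g$, and use~\eqref{eq:drift} and~\eqref{eq:Neumann}:
\[
\begin{aligned}
\int_{\cD_R}(g-\eps\phi_R)\,g\,w_0&=\int_{\cD_R}s^2\,\nabla\phi_R\cdot\left(s^{-\eta/2}\nabla u-\frac\eta2\,g\,\nabla\log s\right)w_0\\
&\leq\|s\nabla\phi_R\|_{(j)}\,\|s\nabla u\|_{(j+\eta)}+\frac{\eta c_*}{2}\|g\|_{(j)}^2 .
\end{aligned}
\]
Letting $R\to\infty$ and then $\eps\to0$, we obtain
\[
\left(1-\frac{\eta c_*}{2}\right)\|u-c\|_{(j+\eta)}\leq\lambda_j^{-1/2}\,\|s\nabla u\|_{(j+\eta)}.
\]
Thus $\lambda_{j+\eta}\geq(1-\eta c_*/2)^2\lambda_j$. We iterate this inequality $N$ times with $\eta=4/N$ and let $N\to\infty$, which gives $\lambda_4\geq\rme^{-4c_*}\lambda_0$.
\end{proof}

%---------------------------------------------------------------
\end{document}
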